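# A short proof of finite termination for the relaxed cutting plane method with convexification

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the main theorem of Shiu and Wu (Comput. Optim. Appl. 53:91–113, 2012) on nonlinear semi-infinite programming (NSIP) problems indexed by an interval. The theorem says that their relaxed cutting plane method with convexification stops at an approximate stationary point after finitely many outer iterations. As in their work, each subproblem is taken to return a Karush-Kuhn-Tucker point, and refinement does not increase the convexification parameters. The proof consists of one inequality and a count of separated points in $[0,1]$. It needs neither their bound on the multipliers nor their assumptions on consecutive iterates. It also gives an explicit bound on the number of outer iterations and allows the feasibility tolerance to be zero.

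**Keywords** Nonlinear semi-infinite programming · Convexification · Cutting plane method · Finite termination

## 1 Introduction

A semi-infinite program imposes infinitely many constraints on finitely many variables. We study the problem

$$
\text{(NSIP):}\qquad \min_{x\in X} f(x)\quad\text{subject to}\quad g(x,y)\le 0,\quad y\in Y,
$$

where $X\subset\mathbb R^n$ is a compact box, $Y=[0,1]$, and $f$ and $g$ are twice differentiable. Its feasible set is denoted by $\mathcal F$.

The theory and the classical methods are surveyed in [6]. Cutting plane methods, such as that of Blankenship and Falk [3], work with some of the constraints and add violated ones as they proceed; see [2] for a recent analysis in terms of stationary points. Finding the most violated constraint is a global optimization problem in $y$. Floudas and Stein [5] avoid this problem by subdividing $Y$ and replacing $g$ on each piece by a concave αBB overestimator [1]. They refine the subdivision at active points and prove finite termination. Stein and Steuermann [9] extend the approach to general index sets.

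Shiu and Wu [8] combine the two ideas by imposing the overestimators on selected subintervals only. Their main result, [8, Theorem 2], states that the resulting algorithm reaches a stationary point with $\varepsilon$-complementarity and $\gamma$-feasibility in finitely many iterations. It has three hypotheses:

- **(H1)** The multipliers of the subproblems are uniformly bounded.
- **(H2)** From some iteration on, an interval is always divided, and one of its parts is active in the next iteration.
- **(H3)** From some iteration on, $\nabla_x g$ at certain intermediate points is bounded away from zero and is uniformly non-orthogonal to the step between consecutive iterates [8, Assumption 1].

Their proof estimates the step in terms of the lengths of the divided intervals and shows that these lengths tend to zero. It then passes to limits of iterates and multiplier measures, and obtains feasibility by contradiction.

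We prove the same conclusion for the same algorithm without (H1)–(H3) and without any of these steps. Whenever the complementarity test fails, the algorithm creates a subdivision point whose distance from all earlier ones exceeds a fixed positive number. Only boundedly many such points fit in $Y$.

Two ingredients have earlier sources. First, the fact that a failed test forces a division is due to Floudas and Stein [5, Lemma 4.5] and is quoted in [8, Lemma 2]. Their own termination proof, which we describe from memory, supplements it with a contradiction argument in which subintervals shrink along an infinite run. We prove the fact in a quantitative form that makes a shrinking argument unnecessary. Second, counting separated points is a standard device. Mutapcic and Boyd [7] apply it to the iterates of a cutting-set method, and Bouttier et al. [4, Sect. 3] apply it to the query points of the Piyavskii–Shubert algorithm. Our contribution is to observe that this count, applied to the subdivision points, gives the whole theorem of [8].

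We call $x\in\mathcal F$ a *stationary point* of (NSIP) if there are $y_1,\dots,y_{n+1}\in Y$ and $\mu_0,\dots,\mu_{n+1}\ge0$, not all zero, such that

$$
\mu_0\nabla f(x)+\sum_{k=1}^{n+1}\mu_k\nabla_x g(x,y_k)=0,\qquad \mu_k\,g(x,y_k)=0\quad(1\le k\le n+1). \tag{1}
$$

Section 2 recalls the overestimators and the subproblem, and Sect. 3 states the algorithm. The termination proof is in Sect. 4, followed by a consequence for vanishing tolerances. Section 5 contains two small examples.

## 2 Preliminaries

### 2.1 The αBB method

A *convexification parameter* for an interval $I=[a,b]\subset Y$ is a number

$$
\alpha_I>\max\Big(0,\ \sup_{X\times I}\frac{\partial^2 g}{\partial y^2}\Big).
$$

It determines the function

$$
g_I(x,y)=g(x,y)+\frac{\alpha_I}{2}(y-a)(b-y),\qquad y\in I. \tag{2}
$$

On $X\times I$ we have $g\le g_I$ and $\nabla_x g_I=\nabla_x g$. The function $g_I(x,\cdot)$ is strictly concave, so it has exactly one maximizer on $I$.

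### 2.2 The relaxed subproblem

For a finite collection $E$ of intervals, each with its parameter, consider

$$
(\mathrm{NSIP}_{\alpha\mathrm{BB}}(E)):\qquad \min_{x\in X}f(x)\quad\text{subject to}\quad g_I(x,y)\le0,\quad y\in I,\ I\in E.
$$

Given $x\in X$, let $y_I$ be the maximizer of $g_I(x,\cdot)$ on $I$. We call $x$ a *Karush-Kuhn-Tucker (KKT) point* of this subproblem, with multipliers $\lambda_I\ge0$, if

$$
\nabla f(x)+\sum_{I\in E}\lambda_I\nabla_x g(x,y_I)=0, \tag{3}
$$

$$
\lambda_I\,g_I(x,y_I)=0\quad\text{for } I\in E, \tag{4}
$$

$$
g_I(x,y)\le0\quad\text{for } y\in I,\ I\in E. \tag{5}
$$

These are conditions (11)–(13) of [8], where the subproblem is handled by an inner cutting plane method. The theorem of [8] concerns a run in which each subproblem returns such a point, and so does ours. How the point is computed plays no role, and "iteration" always means an outer iteration.

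## 3 The convexification algorithm

We restate the method of [8], labeling quantities by intervals so that no renumbering is needed. Let $x$ be a KKT point of $(\mathrm{NSIP}_{\alpha\mathrm{BB}}(E))$, and let $\varepsilon_\cup>0$.

**Definition 1** An interval $I=[a,b]\in E$ is *active* if $g_I(x,y_I)=0$. It is *$\varepsilon_\cup$-active* if, in addition,

$$
\min\{y_I-a,\ b-y_I\}>\varepsilon_\cup(b-a).
$$

**Algorithm 1** The refinement step [8, Algorithm 2]

Replace each $\varepsilon_\cup$-active interval $I=[a,b]\in E$ by $[a,y_I]$ and $[y_I,b]$. Give each part a convexification parameter that is at most $\alpha_I$. Keep all other intervals and their parameters.

The value $\alpha_I$ itself is always admissible for both parts. The rule that parameters do not increase is stated in [8, Sect. 3] and is used in the convergence proof there.

The algorithm seeks a point of the following kind.

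**Definition 2** A point $x\in X$ is *stationary with $\varepsilon$-complementarity and $\gamma$-feasibility* if $g(x,y)\le\gamma$ for all $y\in Y$, and there are finitely many points $y_I\in Y$ and multipliers $\lambda_I\ge0$ satisfying (3) and

$$
-\lambda_I\,\varepsilon\le\lambda_I\,g(x,y_I)\le0\quad\text{for all } I. \tag{6}
$$

For $\gamma=0$ this is [8, Definition 2]. For $\gamma>0$, feasibility is relaxed as in [8, Theorem 2].

**Algorithm 2** The relaxed cutting plane method with convexification [8, Algorithm 3]

*Step 0:* Divide $Y$ into $N$ intervals of length $1/N$ and choose a convexification parameter for each. Let $\bar\alpha$ be the largest of these parameters.

*Step 1:* Put $m_1$ of the intervals in $E^1$ and the other $N-m_1$ in $E_1^c$. Choose $\varepsilon>0$ and $\gamma\ge0$. Set $\varepsilon_\cup=2\varepsilon\min\{1,1/\bar\alpha\}$ and $\nu=1$.

*Step 2:* Obtain a KKT point $x^\nu$ of $(\mathrm{NSIP}_{\alpha\mathrm{BB}}(E^\nu))$, together with its points $y_I$ and multipliers $\lambda_I$.

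*Step 3:* Compute

$$
v^\nu=\max_{I\in E_\nu^c}\ \max_{y\in I}\ g_I(x^\nu,y),
$$

with $v^\nu=-\infty$ if $E^c_\nu$ is empty. If $v^\nu>\gamma$, go to Step 4. If $v^\nu\le\gamma$ and (6) holds, stop and output $x^\nu$. In the remaining case, go to Step 5.

*Step 4:* Refine $E^\nu$ by Algorithm 1. Then transfer an interval attaining $v^\nu$ from $E_\nu^c$ to the refined collection. Call the resulting collections $E^{\nu+1}$ and $E^c_{\nu+1}$, increase $\nu$ by one, and return to Step 2.

*Step 5:* Refine $E^\nu$ by Algorithm 1 to obtain $E^{\nu+1}$, and put $E^c_{\nu+1}=E^c_\nu$. Increase $\nu$ by one and return to Step 2.

Shiu and Wu take $\gamma>0$ and $m_1<N$. We also allow $\gamma=0$ and $m_1=N$.

## 4 Convergence properties of the algorithm

By construction, the intervals in $E^\nu\cup E_\nu^c$ cover $Y$ and have disjoint interiors. Each has length at most $1/N$ and parameter at most $\bar\alpha$. Let $P^\nu$ be the set of their endpoints, so that $0\in P^1\subset P^2\subset\cdots$. Put

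$$
\delta=\frac{2N\varepsilon}{\bar\alpha},
$$

and note that $\delta\ge\varepsilon_\cup$.

**Lemma 1** *If iteration $\nu$ executes Step 5, then $P^{\nu+1}$ contains a point whose distance from $P^\nu$ exceeds $\delta$.*

*Proof* Some $I=[a,b]\in E^\nu$ violates (6). The right inequality in (6) holds because $g\le g_I\le0$ at $(x^\nu,y_I)$. So the left one fails, which means that $\lambda_I>0$ and $g(x^\nu,y_I)<-\varepsilon$. By (4), $I$ is active. The distance from $y_I$ to $P^\nu$ is $d=\min\{y_I-a,\,b-y_I\}$, and (2) gives

$$
\varepsilon<-g(x^\nu,y_I)=\frac{\alpha_I}{2}(y_I-a)(b-y_I)\le\frac{\bar\alpha}{2N}\,d. \tag{7}
$$

Thus $d>\delta\ge\varepsilon_\cup(b-a)$. Hence $I$ is $\varepsilon_\cup$-active, and Step 5 divides it at $y_I$. □

The main theorem now follows by counting.

**Theorem 1** *Let $\varepsilon>0$ and $\gamma\ge0$. Every run of Algorithm 2 in which Step 2 returns KKT points stops after at most*

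$$
N-m_1+\left\lceil\frac{\bar\alpha}{2N\varepsilon}\right\rceil
$$

*iterations. Its output is a stationary point of (NSIP) with $\varepsilon$-complementarity and $\gamma$-feasibility.*

*Proof* Step 4 removes an interval from $E_\nu^c$, so it is executed at most $N-m_1$ times. By Lemma 1, any $K$ executions of Step 5 produce $K$ points of $[0,1]$ that are more than $\delta$ away from each other and from $0$. Hence $K\delta<1$, that is, $K\le\lceil1/\delta\rceil-1$. Every iteration that does not stop executes one of these two steps. Adding the final iteration gives the bound.

At the output $x^\nu$, (3) holds by Step 2 and (6) holds by Step 3. Finally, $g(x^\nu,\cdot)\le g_I(x^\nu,\cdot)\le\gamma$ on every interval $I$, by (5) if $I\in E^\nu$ and by $v^\nu\le\gamma$ if $I\in E_\nu^c$. These intervals cover $Y$. □

**Remark 1**

(i) Theorem 1 contains [8, Theorem 2], and none of (H1)–(H3) has been used.

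(ii) The bound does not depend on $\gamma$. With $\gamma=0$, the output lies in $\mathcal F$.

(iii) Following [8], we wrote (3) without multipliers for the box $X$. The proof only passes (3) from the last subproblem to the output. Theorem 1 therefore remains true if a normal vector to $X$ at $x$ is added to (3), both in Step 2 and in Definition 2.

Shiu and Wu also draw on their termination proof to treat vanishing tolerances [8, Theorem 3]. We show how to treat these from Theorem 1 instead. Fix the initial intervals, their parameters, and $E^1$. Suppose that the KKT points, multipliers, new parameters and ties in Step 4 are chosen by fixed rules that do not involve $\gamma$. The output is then a function $x(\varepsilon,\gamma)$ of the tolerances.

**Theorem 2** *Suppose that Step 2 always returns a KKT point and that the choices are fixed as above.*

(a) *For each $\varepsilon>0$, we have $x(\varepsilon,\gamma)=x(\varepsilon,0)$ for all sufficiently small $\gamma$. This point is feasible and stationary with $\varepsilon$-complementarity.*

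(b) *Every accumulation point of $x(\varepsilon,0)$ as $\varepsilon\to0$ is a stationary point of (NSIP) in the sense of (1).*

*Proof* (a) The run with $\gamma=0$ is finite by Theorem 1. Let $\gamma_0$ be the least positive value of $v^\nu$ in that run, or $1$ if there is none. The tolerance $\gamma$ enters only through its comparison with $v^\nu$. By induction on $\nu$, all runs with $0\le\gamma<\gamma_0$ coincide. The properties of the output follow from Theorem 1 with $\gamma=0$.

(b) Let $\varepsilon_s\to0$ and $x_s=x(\varepsilon_s,0)\to x^*$. Since $\mathcal F$ is closed, $x^*\in\mathcal F$. By (3) and (6), the origin is a convex combination of $\nabla f(x_s)$ and vectors $\nabla_x g(x_s,y)$ with $|g(x_s,y)|\le\varepsilon_s$. By Carathéodory's theorem, at most $n+1$ of these vectors are needed. Adding zero weights if necessary, we find $\mu^s_0,\dots,\mu^s_{n+1}\ge0$ with sum $1$ and $y^s_1,\dots,y^s_{n+1}\in Y$ such that

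$$
\mu^s_0\nabla f(x_s)+\sum_{k=1}^{n+1}\mu^s_k\nabla_x g(x_s,y^s_k)=0,\qquad |\mu^s_k\,g(x_s,y^s_k)|\le\varepsilon_s\quad(1\le k\le n+1).
$$

The weights and points converge along a subsequence. The limiting weights have sum $1$, and continuity gives (1) at $x^*$. □

## 5 Numerical examples

The following examples, both solved by hand, explain the conventions of Sect. 3. In each, $n=1$, $X=[-1,2]$, $f(x)=x$, $N=2$, and $E^1=\{[0,1/2]\}$.

**Example 1** Let $g(x,y)=c(y-x)$ with $c>0$, so that $\mathcal F=[1,2]$. Take every parameter equal to $c$. On $I=[a,b]$, the function $g_I(x,\cdot)$ is increasing and has maximum $c(b-x)$. The first iteration gives $x^1=1/2$, $y_I=1/2$, $\lambda_I=1/c$ and $v^1=c/2$, and (6) holds.

If $\gamma\ge c/2$, the algorithm stops at the infeasible point $1/2$. Since $c$ is arbitrary, no positive $\gamma$ guarantees an output in $\mathcal F$, so feasibility must be relaxed as in Definition 2. If $\gamma<c/2$, the second interval is added and the algorithm stops at the exact solution $x^2=1$.

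**Example 2** Let $g(x,y)=-x$ and $\varepsilon=1/2$. Suppose that, contrary to Algorithm 1, every interval $I=[a,b]$ receives the parameter $\alpha_I=8/(b-a)^2$, which grows under refinement. Then $\bar\alpha=32$ and $\varepsilon_\cup=1/32$. Each $g_I(x,\cdot)$ attains its maximum $1-x$ at the midpoint of $I$.

In every iteration, $x^\nu=1$, $v^\nu=0$, and the multipliers sum to $1$. Since $g(1,y)=-1<-\varepsilon$, the test (6) fails, and the selected intervals are bisected forever. Yet (H1)–(H3) hold: the multipliers are at most $1$, all selected intervals are active, and $\nabla_x g\equiv-1$. Some control of the parameters is therefore necessary, both for Theorem 1 and for [8, Theorem 2].

## 6 Conclusion

When the subproblems return KKT points and refinement does not increase the convexification parameters, finite termination of the method of Shiu and Wu follows from inequality (7). Each iteration that does not stop either selects one of finitely many initial intervals or creates a subdivision point more than $2N\varepsilon/\bar\alpha$ away from all earlier ones. This proves their theorem without its hypotheses on multipliers and iterates, and it bounds the number of outer iterations explicitly. We do not claim that the bound is optimal, and it does not measure the cost of solving the subproblems.
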